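\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}

\title{Aging of $k$-out-of-$n$ systems with IID IFR components\\ and any number of IFR cold standby units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $k$-out-of-$n$ system with $m$ cold standby units, in discrete or continuous time. All units are independent and have increasing failure rate (IFR), and the active components are identically distributed. For every $n,k,m$ and $j$ we determine whether the residual lifetime of the system, given that fewer than $j$ failures have occurred, must decrease with age. If $m=1$ or $k=1$, it decreases in the hazard rate order for every $j$, and the system lifetime is IFR. If $m\ge2$ and $k\ge2$, it decreases in the usual stochastic order for $j\le n-k+1$, though not necessarily in the hazard rate order, while for larger $j$ even its mean can increase. The statement on the usual stochastic order also holds for arbitrary standby lifetimes independent of the active ones, and for non-identical active components when $j=1$ or when they have proportional odds. The case $m=j=1$ of that statement is due to Dembi\'nska, Nikolov and Stoimenova.
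\end{abstract}

\begin{center}ACRONYMS\end{center}
\begin{tabular}{ll}
RV & random variable\\
IID & independent and identically distributed\\
IFR, DFR & increasing, decreasing failure rate
\end{tabular}

\begin{center}NOTATION\end{center}
\begin{tabular}{ll}
$\TT$ & time scale: $\ZZ$ (discrete time) or $\RR$ (continuous time)\\
$X_1,\dots,X_n$ & lifetimes of the active components\\
$F_i$, $\bar F_i$ & distribution function and reliability function of $X_i$\\
$X_{i:n}$ & $i$th order statistic, with $X_{n+1:n}=\infty$\\
$Z_1,\dots,Z_m$ & lifetimes of the standby units, in order of use ($Z=Z_1$ if $m=1$)\\
$r$ & $n-k+1$\\
$\tau_j$ & time of the $j$th failure of a unit, $1\le j\le r+m$\\
$T$ & lifetime of the system, equal to $\tau_{r+m}$\\
$[U\mid A]$ & a RV with the conditional distribution of $U$ given $A$\\
$L_j(t)$ & $[T-t\mid \tau_j>t]$, the residual lifetime at level $j$
\end{tabular}

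\section{Introduction}

A $k$-out-of-$n$ system needs $k$ working components, so the failure numbered $r=n-k+1$ stops it. A cold standby unit does not age in storage and is switched on when that failure occurs. With one such unit, of lifetime $Z$, the system lives until
\begin{equation}\label{T1}
T=\min(X_{r:n}+Z,\;X_{r+1:n}).
\end{equation}
We ask whether a system of this kind wears out when its units do.

For the two ingredients of \eqref{T1} the answer is known. Sums of independent IFR lifetimes are IFR \cite{BMP}. So are order statistics of IID IFR lifetimes, by Esary and Proschan \cite{EP} in continuous time and by Alimohammadi and Navarro \cite{AN} in discrete time. Residual lifetimes of systems without standby units, given a bound on the number of failures, were studied in \cite{AB,LZ}.

For the system \eqref{T1}, Eryilmaz \cite{Ery} considered the three functions
\begin{equation}\label{three}
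E(T-t\mid X_{1:n}>t),\qquad E(T-t\mid X_{r:n}>t),\qquad E(T-t\mid T>t).
\end{equation}
Related conditional lifetimes were treated by Wang \cite{Wang}. Roy and Gupta studied the reliability function when there are two standby units \cite{RG1}, and derived formulas for \eqref{three} under dependence \cite{RG2}. Dembi\'nska, Nikolov and Stoimenova \cite[Theorem 4.4]{DNS} answered a question from \cite{Ery} by proving that $[T-t\mid X_{1:n}>t]$ is stochastically decreasing (increasing) in $t$ when the units are independent and the active components are IFR (DFR). They found numerically that, with non-identical geometric components, the other two functions in \eqref{three} need not be monotone. They also asked what happens with several standby units.

Our main result, Theorem \ref{main}, settles the monotonicity problem for IID IFR active components and independent IFR standby units. It covers any number $m$ of standby units, every condition of the form ``fewer than $j$ failures by time $t$'', and both time scales. Table \ref{tab1} summarizes it. In particular, under these assumptions the lifetime \eqref{T1} is IFR, all three functions \eqref{three} decrease, and the usual stochastic order in \cite[Theorem 4.4]{DNS} can be replaced by the hazard rate order. The closure theorems of \cite{BMP,EP,AN} are the cases $n=1$ and $Z=0$. For non-identical components we prove Theorem \ref{thst}, which contains \cite[Theorem 4.4]{DNS} and allows any $m$.

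\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
 & $1\le j\le r$ & $r<j\le r+m$\\ \hline
$m=1$ or $k=1$ & hazard rate order & hazard rate order\\
$m\ge2$ and $k\ge2$ & usual order, but not hazard rate order & not even in mean\\ \hline
\end{tabular}
\caption{The sense in which $L_j(t)$ is guaranteed to decrease in $t$, for IID IFR active components and independent IFR standby units}
\label{tab1}
\end{table}

Section \ref{s2} defines the residual lifetimes, and Section \ref{s3} presents the monotonicity theorems. Section \ref{s4} contains the examples that make the classification sharp, and Section \ref{s5} concludes. The main technical step is Lemma \ref{key} in Appendix \ref{appA}. The remaining proofs are in Appendix \ref{appB}, and the computations for the examples are in Appendix \ref{appC}.

The words increasing and decreasing are used in the weak sense. A \emph{lifetime} is a finite non-negative RV with values in $\TT$. We write $x_+=\max(x,0)$, and $\mathrm{Exp}(\rho)$ denotes the exponential distribution with rate $\rho$.

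\section{Residual lifetimes of used systems}\label{s2}

Fix $1\le k\le n$ and $m\ge1$. A standby unit is switched on whenever the number of working units would drop below $k$. Formally, put $\tau_j=X_{j:n}$ for $j\le r$, and let $\mathcal M_0$ be the multiset $\{X_{r:n},\dots,X_{n:n}\}$. For $i=1,\dots,m$, obtain $\mathcal M_i$ by adding $Z_i$ to one smallest element of $\mathcal M_{i-1}$, and put $\tau_{r+i}=\min\mathcal M_i$. Thus simultaneous failures are counted with multiplicity. The system lifetime is $T=\tau_{r+m}$, which is \eqref{T1} when $m=1$.

Each $\tau_j=\tau_j(X_1,\dots,X_n;Z_1,\dots,Z_m)$ is built by sorting and adding. It is therefore continuous, componentwise increasing and positively homogeneous, and
\begin{equation}\label{shift}
\tau_j(X_1+c,\dots,X_n+c;Z_1,\dots,Z_m)=\tau_j(X_1,\dots,X_n;Z_1,\dots,Z_m)+c.
\end{equation}

For $1\le j\le r+m$, the \emph{residual lifetime at level $j$} is
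\[
L_j(t)=[T-t\mid\tau_j>t].
\]
It is defined for those $t\in\TT$ with $P(\tau_j>t)>0$, and statements about monotonicity in $t$ refer to this set. When $m=1$, the means at levels $1$, $r$ and $r+1$ are the functions \eqref{three}.

The next lemma carries positive results from discrete to continuous time, and counterexamples in the opposite direction.

\begin{lemma}\label{round}
For $h>0$, let $\tau_j^h$ and $T^h$ refer to the system with unit lifetimes $\lfloor X_i/h\rfloor$ and $\lfloor Z_i/h\rfloor$. For all real $s,t$, as $h\to0$,
\[
P(T^h>\lfloor s/h\rfloor,\ \tau_j^h>\lfloor t/h\rfloor)\to P(T>s,\ \tau_j>t).
\]
If $ET<\infty$ and $P(\tau_j>t)>0$, then also $h\,E(T^h-\lfloor t/h\rfloor\mid\tau_j^h>\lfloor t/h\rfloor)\to EL_j(t)$.
\end{lemma}

\begin{proof}
We have $h\tau_j^h\le\tau_j$ and $h\tau_j^h\to\tau_j$ for every $j$. Hence the indicator of $\{\tau_j^h>\lfloor t/h\rfloor\}=\{h\tau_j^h>t\}$ converges pointwise to that of $\{\tau_j>t\}$. Both claims follow by dominated convergence.
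\end{proof}

\section{Monotonicity properties}\label{s3}

We begin with the orders and the aging notion that we use; see \cite{SS} for background.

\begin{definition}
We write $U\le_{st}U'$ if $P(U>u)\le P(U'>u)$ for all $u$. We write $U\le_{hr}U'$ (hazard rate order) if
\begin{equation}\label{hr}
P(U>v)P(U'>u)\le P(U>u)P(U'>v)\quad\text{for all }u\le v.
\end{equation}
If $U,U'$ have densities $f,g$ with $f(v)g(u)\le f(u)g(v)$ for $u\le v$, we write $U\le_{lr}U'$.
\end{definition}

The order $\le_{hr}$ implies $\le_{st}$, which in turn orders the means.

\begin{definition}
A lifetime $X$ is IFR if $t\mapsto P(X>t)$ is log-concave on $\TT$. Equivalently, $X\le_{hr}X+c$ for all $c\ge0$ in $\TT$.
\end{definition}

In discrete time this says that $P(X=t\mid X\ge t)$ increases over all $t\ge0$ for which it is defined. The value $t=0$ is included here, whereas the definition in \cite{DNS} leaves it unconstrained. Constants are IFR, and IFR lifetimes have finite means.

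Our first theorem allows non-identical components and makes no aging assumption on the standby units.

\begin{theorem}\label{thst}
Let $X_1,\dots,X_n$ be independent, and let $(Z_1,\dots,Z_m)$ be independent of them, with any joint distribution. Let $1\le j\le r$ and $t_1<t_2$. Suppose that for each $i$ we have $\bar F_i(t_2)>0$ and
\begin{equation}\label{comp}
[X_i-t_2\mid X_i>t_2]\le_{st}[X_i-t_1\mid X_i>t_1].
\end{equation}
If $j\ge2$, suppose also that for some $c\in[0,1]$
\begin{equation}\label{odds}
F_i(t_1)/\bar F_i(t_1)=c\,F_i(t_2)/\bar F_i(t_2),\qquad i=1,\dots,n.
\end{equation}
Then $L_j(t_2)\le_{st}L_j(t_1)$. For $j=1$, reversing \eqref{comp} reverses the conclusion.
\end{theorem}

Condition \eqref{comp} holds for IFR components. Condition \eqref{odds} holds when the odds $F_i/\bar F_i$ are proportional to one another, in particular in the IID case. The case $m=j=1$ is \cite[Theorem 4.4]{DNS}, and our proof combines the argument given there with a theorem of Efron \cite{Efron}. For IID components without standby units, monotonicity of this type was studied in \cite{LZ}.

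That argument relies on no standby unit being in use at time $t$, and it yields only the usual stochastic order. The following comparison of two systems removes both limitations when $m=1$ and the active components are IID.

\begin{theorem}\label{thhr}
Consider two $k$-out-of-$n$ systems with one standby unit each. Their active lifetimes are IID copies of $X$ and of $Y$, respectively. In both, the standby lifetime is independent of the active ones and is distributed as $Z$. Suppose that $X$ and $Z$ are IFR and that $X\le_{hr}Y$. Then $T^X\le_{hr}T^Y$. More generally,
\begin{equation}\label{hrc}
[T^X\mid\tau^X_j>t]\le_{hr}[T^Y\mid\tau^Y_j>t]
\end{equation}
for $1\le j\le r+1$ and all $t\in\TT$ with $P(\tau_j^X>t)>0$.
\end{theorem}

Theorems \ref{thst} and \ref{thhr} are proved in Appendix \ref{appB}. We can now state the main result.

\begin{theorem}\label{main}
Let $\TT=\ZZ$ or $\TT=\RR$. Consider systems in which $X_1,\dots,X_n,Z_1,\dots,Z_m$ are independent IFR lifetimes and $X_1,\dots,X_n$ are identically distributed.
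\begin{description}
\item[(a)] If $m=1$ or $k=1$, then $T$ is IFR, and $L_j(t)$ decreases in $t$ in the hazard rate order for every $1\le j\le r+m$.
\item[(b)] If $m\ge2$, $k\ge2$ and $j\le r$, then $L_j(t)$ decreases in $t$ in the usual stochastic order. For each such $n,k,m,j$ there is a system for which it does not decrease in the hazard rate order.
\item[(c)] If $m\ge2$, $k\ge2$ and $r<j\le r+m$, then for each such $n,k,m,j$ there is a system with $EL_j(t_1)<EL_j(t_2)$ for some $0\le t_1<t_2$. If $j\ge r+2$, all its $n+m$ units can be taken identically distributed.
\end{description}
\end{theorem}

\begin{proof}
(a) Let $m=1$ and $t_1<t_2$, and put $c=t_2-t_1$. Apply Theorem \ref{thhr} with $X=X_1$ and $Y=X_1+c$. By \eqref{shift} we get $T\le_{hr}T+c$, so $T$ is IFR. We also get
\[
[T\mid\tau_j>t_2]\le_{hr}[T+c\mid\tau_j>t_1].
\]
Subtracting $t_2$ gives $L_j(t_2)\le_{hr}L_j(t_1)$.

Now let $k=1$, so that $r=n$ and $\tau_{n+i}=X_{n:n}+Z_1+\dots+Z_i$. Sums of independent IFR lifetimes are IFR, by the case $n=m=1$. Treating $Z_1+\dots+Z_m$ as one standby lifetime shows that $T$ is IFR and settles the levels $j\le n$. Let $j=n+i$ with $i\ge1$. The same device, applied to $Z_1+\dots+Z_i$, shows that $\tau_j$ is IFR and that the lifetimes $U_l=[\tau_j-t_l\mid\tau_j>t_l]$ satisfy $U_2\le_{hr}U_1$. Being a residual lifetime of an IFR variable, $U_2$ is IFR. Moreover, $L_j(t_l)$ is the sum of $U_l$ and the independent IFR lifetime $Z_{i+1}+\dots+Z_m$. Theorem \ref{thhr} with $n=k=1$ gives $L_j(t_2)\le_{hr}L_j(t_1)$.

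(c) In continuous time this follows from Propositions \ref{exA} and \ref{exB} below. If $X$ is IFR on $\RR$, then $P(\lfloor X/h\rfloor>u)=P(X\ge(u+1)h)$ is log-concave in $u\in\ZZ$. By Lemma \ref{round}, rounding the continuous examples with a small $h$ gives examples in discrete time.

(b) The positive statement follows from Theorem \ref{thst}. For the negative one, take a system from (c) at level $r+m$. Its lifetime $T$ is not IFR, so $T\le_{hr}T+c$ fails for some $c>0$ in $\TT$. Add $c+1$ to each active lifetime, which preserves the IFR property. In the new system no unit fails by time $c$. Hence $L_j(c)$ and $L_j(0)$ are distributed as $T+1$ and $T+c+1$, and $L_j(c)\le_{hr}L_j(0)$ fails.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the lifetime $T$ is IFR for every choice of the unit distributions if and only if $m=1$ or $k=1$. When $m=1$, all three functions in \eqref{three} are decreasing.
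\end{corollary}

\begin{remark}
In continuous time, the IFR property of \eqref{T1} alone also follows from a standard log-concavity argument, in the spirit of \cite{Savits}. An IFR lifetime is an increasing concave function of an exponential one. Hence $T$ is a concave function of a vector of exponential order statistics and one further exponential variable, and Pr\'ekopa's theorem \cite{Prekopa} applies. For integer-valued lifetimes this concavity is lost. We therefore prove the discrete case directly and deduce the continuous case from it.
\end{remark}

\begin{remark}
The DFR half of \cite[Theorem 4.4]{DNS} does not extend to any level $j\ge2$. Indeed, IID exponential units are DFR, and for them $EL_j(t)<ET=EL_j(0)$ for all $t>0$, because a failure has occurred by time $t$ with positive conditional probability.
\end{remark}

\section{Illustrative examples}\label{s4}

The effect of a second standby unit is visible in a small discrete example. Let $n=k=2$, and let every unit have the IFR distribution given by $P(X>t)=2^{-t}$ for $t=0,\dots,9$ and $P(X>10)=0$. Then $T$ is the $(m+1)$th point in the superposition of two independent renewal processes.

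For $0\le t\le9$, the number of points up to time $t$ is binomial with parameters $2t$ and $1/2$. By time $10$ each process has at least one point. Also $P(X_1+Z_1>t)=(21-t)2^{-t}$ for $10\le t\le19$. Hence, for $m=1$, we have $P(T>t)=(2t+1)4^{-t}$ for $0\le t\le9$ and $P(T>10)=0$. For $m=2$,
\[
P(T>t)=\begin{cases}(2t^2+t+1)\,4^{-t},&0\le t\le9,\\ (21-t)^2\,4^{-t},&10\le t\le19,\\ 0,&t\ge20.\end{cases}
\]
Table \ref{tab2} lists some failure rates. For $m=2$ the rate drops after $t=10$, and $E(T-t\mid T>t)$ rises from about $1.221$ at $t=9$ to about $1.259$ at $t=10$.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$t$ & 8 & 9 & 10 & 11 & 12\\ \hline
$m=1$ & 0.717 & 0.721 & 1 & -- & --\\
$m=2$ & 0.677 & 0.686 & 0.824 & 0.793 & 0.798\\ \hline
\end{tabular}
\caption{Values of $P(T=t\mid T\ge t)$ for truncated geometric units}
\label{tab2}
\end{table}

The explanation is that long survival is evidence that the old components have already been replaced. The next two propositions use this effect to cover all the parameters in Theorem \ref{main}(c). Let $H_{a,\rho}$, $\rho\ge1$, be the continuous IFR distribution with failure rate $1$ on $[0,a)$ and $\rho$ on $[a,\infty)$. In both propositions all units are independent.

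\begin{proposition}\label{exA}
Let $k\ge2$ and $r+2\le j\le r+m$, and let all units have distribution $H_{a,2}$. Then $EL_j(a)<EL_j(a+1)$ for all sufficiently large $a$.
\end{proposition}

\begin{proposition}\label{exB}
Let $k\ge2$ and $m\ge2$. Let the active components have distribution $H_{a,\rho}$, let $Z_1$ equal a constant $z$, and let $Z_2,\dots,Z_m$ be $\mathrm{Exp}(1)$. There are $a,z,s>0$ and $\rho>1$ such that $EL_{r+1}(a)<EL_{r+1}(a+s)$.
\end{proposition}

\section{Conclusions}\label{s5}

For IID IFR components, one independent IFR standby unit preserves aging in the hazard rate order at every level of conditioning. Further IFR standby units do the same in a parallel system. In every other $k$-out-of-$n$ system with at least two such units, stochastic monotonicity is guaranteed exactly at the levels where no standby unit can yet have been used. For non-identical components we have given only the sufficient condition of Theorem \ref{thst}. We do not know whether proportional odds also suffice for the IFR property of \eqref{T1}.

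\appendix
\bigskip
\noindent{\Large\bf Appendices}

\section{Properties of order statistics}\label{appA}

We use the following known facts.
\begin{description}
\item[(F1)] A convolution of log-concave densities is log-concave, and a log-concave density has a log-concave reliability function \cite{Prekopa}.
\item[(F2)] Adding an independent RV with a log-concave density to both sides preserves $\le_{lr}$ \cite[Section 1.C]{SS}.
\item[(F3)] If $E_1,\dots,E_n$ are IID $\mathrm{Exp}(1)$ and $E_{0:n}=0$, then the spacings $E_{i:n}-E_{i-1:n}$ are independent and $\mathrm{Exp}(n-i+1)$ distributed \cite{Renyi}.
\end{description}

\begin{lemma}\label{os}
Let $1\le j\le r$ and $a\ge0$. Given $E_{j:n}>a$, the pair $(E_{r:n}-a,E_{r+1:n}-a)$ is distributed as $(V_a,V_a+W)$, where $V_a$ and $W$ are independent, $V_a>0$ is unbounded and has a log-concave density, and $W$ is $\mathrm{Exp}(k-1)$, with $W=\infty$ if $k=1$. Moreover, $V_{a'}\le_{lr}V_a$ for $a'\ge a$.
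\end{lemma}

\begin{proof}
By (F1) and (F3), the density $\psi$ of $E_{j:n}$ is log-concave. The density of $[E_{j:n}-a\mid E_{j:n}>a]$ is proportional to $\psi(a+v)$ on $v>0$, and $\psi(a'+v)/\psi(a+v)$ decreases in $v$. Adding the independent spacings numbered $j+1,\dots,r$ gives $V_a$, and $W$ is the next spacing. Now use (F1) and (F2).
\end{proof}

In the rest of this appendix $V,W,Z$ are independent. The RV $V$ has a density, $W$ is either $\mathrm{Exp}(\kappa)$ or identically $\infty$ (the case $\kappa=0$), and $Z$ is an IFR lifetime on $\ZZ$. Put
\[
g_i=P(Z=i),\qquad b_i=P(Z>i).
\]
Thus $b_{-1}=1$, and $b_i/b_{i-1}$ decreases in $i$ as long as it is defined. For a decreasing real sequence $x=(x_0,x_1,\dots)$ define
\[
A_1(V,x)=P(V>x_Z,\ V+W>x_0),\qquad A_0(V,x)=P(V>x_{Z+1},\ V+W>x_1).
\]
These will be the reliabilities of a system at two consecutive times. We show that $A_1/A_0$ is monotone in $V$ and in $x$. Both proofs use the classical sign-change method of total positivity \cite{Karlin}.

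\begin{lemma}\label{lr}
If $V'\le_{lr}V$ and $y$ is decreasing, then $A_1(V',y)A_0(V,y)\le A_1(V,y)A_0(V',y)$.
\end{lemma}

\begin{proof}
Let $K_1(v)=P(v>y_Z,\,v+W>y_0)$ and $K_0(v)=P(v>y_{Z+1},\,v+W>y_1)$, so that $K_1\le K_0$. Where $K_0>0$,
\[
\frac{K_1(v)}{K_0(v)}=\begin{cases}
e^{-\kappa(y_0-y_1)}\,b_i/b_{i-1},& y_{i+1}<v\le y_i,\ i\ge1,\\
e^{-\kappa(y_0-v)}\,b_0,& y_1<v\le y_0,\\
1,& v>y_0.\end{cases}
\]
This ratio increases in $v$. If $f,\tilde f$ are the densities of $V,V'$, the right side of the claim minus the left side equals
\[
\iint_{u<v}\big(f(v)\tilde f(u)-f(u)\tilde f(v)\big)\big(K_1(v)K_0(u)-K_1(u)K_0(v)\big)\,du\,dv\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{key}
Let $V$ have a log-concave density $f$. Let $x,y$ be decreasing sequences such that
\begin{enumerate}
\item[(i)] $y_i-x_i$ is non-negative and decreasing in $i$;
\item[(ii)] $y_i-y_{i+1}\le y_0-y_1$ for all $i$.
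\end{enumerate}
Then $A_1(V,y)A_0(V,x)\le A_1(V,x)A_0(V,y)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reductions.} We may replace $Z$ by its minimum with a large integer, add a small independent normal variable to $V$, replace $x_i,y_i$ by $x_i-i\varepsilon,y_i-i\varepsilon$, and replace $\kappa=0$ by a small $\kappa>0$. Each change preserves the hypotheses, and the four probabilities converge as the change vanishes. So assume that $\kappa>0$, that $Z$ has a largest possible value $M$, that $x$ and $y$ decrease strictly, and that $f$ is positive and smooth, with $f'$ integrable and $f(\infty)=0$. Only the coordinates $0,\dots,M+1$ now matter.

Put $\lambda=y_0-y_1$. By (i), $x_0\le x_1+\lambda$. Raising $x_0$ to $x_1+\lambda$ lowers $A_1(V,x)$ and leaves $A_0(V,x)$ unchanged, so we may assume $x_0-x_1=\lambda$. Then $d=y-x$ satisfies $d_0=d_1\ge d_2\ge\dots\ge d_{M+1}\ge0$. Hence differentiation in the direction $d$ is a non-negative combination of the operators
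\[
\partial_N=\frac{\partial}{\partial x_0}+\dots+\frac{\partial}{\partial x_N},\qquad 1\le N\le M+1.
\]
At every point of the segment from $x$ to $y$, the first gap equals $\lambda$ and the other gaps lie in $(0,\lambda]$. It is therefore enough to show that $\partial_N(A_1/A_0)\le0$ at any point $x$ with
\begin{equation}\label{gaps}
0<x_i-x_{i+1}\le x_0-x_1=\lambda,\qquad 0\le i\le M.
\end{equation}

\emph{Step 2: two formulas for the derivative.} Put
\[
\varphi(v)=e^{\kappa v}f(v),\qquad \zeta=\varphi'/\varphi,\qquad
\Phi(v)=\kappa e^{\kappa v}P(V>v)=\kappa\int_0^\infty e^{-\kappa u}\varphi(v+u)\,du.
\]
Then $\zeta$ is continuous and decreasing, $\Phi$ is log-concave by (F1), and $\Phi=\varphi+\Phi'/\kappa$. Conditioning on $V$ and $Z$ gives
\begin{equation}\label{D}
\begin{aligned}
D_1&:=e^{\kappa x_0}A_1=\frac{\Phi(x_0)}{\kappa}+\sum_{i=0}^Mg_i\int_{x_i}^{x_0}\varphi,\\
D_0&:=e^{\kappa x_1}A_0=\frac{\Phi(x_1)}{\kappa}+\sum_{i=0}^Mg_i\int_{x_{i+1}}^{x_1}\varphi.
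\end{aligned}
\end{equation}
Let $\theta=D_1/D_0$ at the point under consideration. Since $\partial_N(x_0-x_1)=0$, we have to prove that $G_N:=\partial_ND_1-\theta\,\partial_ND_0\le0$.

Put $\ell_i=b_i-\theta b_{i-1}$ for $0\le i\le M+1$. Then $\ell_{M+1}=0$ and $\ell_{i-1}-\ell_i=g_i-\theta g_{i-1}$ for $i\ge1$. Differentiating \eqref{D} gives
\begin{equation}\label{G1}
G_N=\Phi(x_0)-\theta\Phi(x_1)-g_0\varphi(x_0)-\sum_{i=1}^N(\ell_{i-1}-\ell_i)\varphi(x_i).
\end{equation}
Define
\[
\ell(v)=\begin{cases}
0,& v\le x_{M+1},\\
\ell_i,& x_{i+1}<v\le x_i,\ 1\le i\le M,\\
b_0-\theta e^{-\kappa(v-x_1)},& x_1<v\le x_0,\\
e^{-\kappa(v-x_0)}-\theta e^{-\kappa(v-x_1)},& v>x_0.
\end{cases}
\]
By \eqref{D},
\begin{equation}\label{zero}
\int_{-\infty}^\infty\varphi\ell=D_1-\theta D_0=0.
\end{equation}
The function $\ell$ jumps by $g_0$ at $x_0$ and by $\ell_{i-1}-\ell_i$ at $x_i$, $i\ge1$. Its derivative away from the jumps satisfies $\int\varphi\ell'=\theta\Phi(x_1)-\Phi(x_0)$. Integration by parts therefore turns \eqref{G1} into
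\begin{equation}\label{G2}
G_N=\ell_N\varphi(x_N)+\int_{x_N}^\infty\zeta\varphi\ell.
\end{equation}

\emph{Step 3: a lower bound for $\theta$.} Let $c=\Phi(x_0)/\Phi(x_1)$. The ratio $\varphi(v+\lambda)/\varphi(v)$ decreases in $v$, and $c$ is a weighted mean of it over $v>x_1$. Hence $\varphi(v+\lambda)\ge c\varphi(v)$ for $v\le x_1$. By \eqref{gaps},
\[
\int_{x_i}^{x_0}\varphi\ \ge\int_{x_{i+1}+\lambda}^{x_1+\lambda}\varphi\ \ge\ c\int_{x_{i+1}}^{x_1}\varphi.
\]
Comparing the two lines of \eqref{D} term by term, we get
\begin{equation}\label{theta}
\theta\ge c,\qquad\text{that is,}\qquad\Phi(x_0)-\theta\Phi(x_1)\le0.
\end{equation}

\emph{Step 4: the case $\theta<b_0$.} The ratios $b_i/b_{i-1}$, $0\le i\le M$, decrease from $b_0$ to $0$. So there is $p\in\{1,\dots,M\}$ with $\ell_i>0$ for $i<p$ and $\ell_i\le0$ for $i\ge p$. Then $\ell\ge0$ on $(x_p,\infty)$ and $\ell\le0$ on $(-\infty,x_p]$. For $i<p$, both factors of $\ell_i=b_{i-1}(b_i/b_{i-1}-\theta)$ are positive and decreasing in $i$. Hence
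\[
\ell_0\ge\dots\ge\ell_{p-1}>0\ge\ell_p.
\]
By \eqref{G1} and \eqref{theta}, $G_N\le0$ for $N\le p$. Together with \eqref{G2}, the same two relations give
\begin{equation}\label{tail}
\int_{x_p}^\infty\zeta\varphi\ell=G_p-\ell_p\varphi(x_p)\le-\ell_{p-1}\varphi(x_p)\le0.
\end{equation}

Let $N>p$ and $\sigma=\zeta(x_p)$. If $\sigma\ge0$, then $\zeta\varphi\ell\le0$ on $(x_N,x_p]$, and \eqref{G2} and \eqref{tail} give $G_N\le0$. If $\sigma<0$, we use the fact that $(\zeta-\sigma)\ell\le0$ everywhere. By \eqref{G2} and \eqref{zero},
\[
G_N\le\sigma\int_{x_N}^\infty\varphi\ell=-\sigma\int_{-\infty}^{x_N}\varphi\ell\le0.
\]

\emph{Step 5: the case $\theta\ge b_0$.} Now all $\ell_i\le0$, so $\ell\le0$ on $(-\infty,x_1]$. For $v>x_1$ define the positive weight
\[
w(v)=e^{-\kappa(v-x_0)_+}-e^{-\kappa(v-x_1)}.
\]
Using $\Phi=\varphi+\Phi'/\kappa$ in the first identity and integrating by parts in the second, we find
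\[
\int_{x_1}^\infty\varphi w=\int_{x_1}^{x_0}\Phi,\qquad\int_{x_1}^\infty\zeta\varphi w=\Phi(x_0)-\Phi(x_1).
\]
In this step let
\[
\sigma=\big(\Phi(x_0)-\Phi(x_1)\big)\Big/\int_{x_1}^{x_0}\Phi.
\]
This is the mean of $\zeta$ over $(x_1,\infty)$ with weight $\varphi w$, so $\sigma=\zeta(v^*)$ for some $v^*>x_1$.

The ratio $\ell/w$ increases on $(x_1,\infty)$. Indeed, it equals $\theta-(\theta-b_0)/(1-e^{-\kappa(v-x_1)})$ on $(x_1,x_0]$, and it equals the constant $\theta-(\theta-1)/(1-e^{-\kappa\lambda})$ beyond $x_0$. Consequently
\[
\int_{x_1}^\infty(\zeta-\sigma)\varphi\ell\le\frac{\ell(v^*)}{w(v^*)}\int_{x_1}^\infty(\zeta-\sigma)\varphi w=0.
\]
On $(-\infty,x_1]$ we have $\zeta\ge\sigma$ and $\ell\le0$. Thus $\int_{x_N}^\infty\zeta\varphi\ell\le\sigma\int_{x_N}^\infty\varphi\ell$, and \eqref{G2} and \eqref{zero} yield
\begin{equation}\label{G3}
G_N\le\ell_N\varphi(x_N)-\sigma\sum_{i=N}^M\ell_i\int_{x_{i+1}}^{x_i}\varphi.
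\end{equation}
If $\sigma\le0$, every term on the right is non-positive.

Suppose that $\sigma>0$, so that $c>1$. By log-concavity of $\Phi$,
\[
\int_{x_1}^{x_0}\Phi\ge\Phi(x_1)\int_0^\lambda c^{u/\lambda}\,du=\frac{\lambda(\Phi(x_0)-\Phi(x_1))}{\log c}.
\]
With \eqref{theta} this gives $e^{\sigma\lambda}\le c\le\theta$. By \eqref{gaps}, $e^{\sigma x_i}\le\theta e^{\sigma x_{i+1}}$ for $0\le i\le M$. Since $\zeta\ge\sigma$ on $(-\infty,x_1]$, we also have $\varphi(v)\le\varphi(x_N)e^{\sigma(v-x_N)}$ for $v\le x_N$. Inserting this bound in \eqref{G3} and summing by parts, we obtain
\begin{align*}
\frac{e^{\sigma x_N}}{\varphi(x_N)}\,G_N
&\le\ell_Ne^{\sigma x_N}-\sum_{i=N}^M\ell_i\big(e^{\sigma x_i}-e^{\sigma x_{i+1}}\big)
=\sum_{i=N+1}^{M+1}(g_i-\theta g_{i-1})e^{\sigma x_i}\\
&\le\sum_{i=N+1}^{M}g_i\big(e^{\sigma x_i}-\theta e^{\sigma x_{i+1}}\big)\le0.\qedhere
\end{align*}
\end{proof}

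\section{Proofs}\label{appB}

\begin{proof}[Proof of Theorem \ref{thst}]
For $t\in\{t_1,t_2\}$, let $B(t)\in\{0,1\}^n$ be the vector of indicators of the events $\{X_i\le t\}$, and let $|B(t)|$ be the sum of its entries. Let $X_i^{(t)}$ be copies of $[X_i-t\mid X_i>t]$, independent of one another and of the standby lifetimes. Fix $s$, and for $\beta\in\{0,1\}^n$ put
\[
q_t(\beta)=P\big(\tau_{r+m}\big((1-\beta_1)X_1^{(t)},\dots,(1-\beta_n)X_n^{(t)};Z_1,\dots,Z_m\big)>s\big).
\]
As $\tau_{r+m}$ is increasing, $q_t$ decreases in $\beta$, and \eqref{comp} gives $q_{t_2}\le q_{t_1}$.

On $\{\tau_j>t\}=\{|B(t)|<j\}$ the $k$ largest active lifetimes exceed $t$, and $T$ depends on the active lifetimes only through these. By \eqref{shift}, on this event $T-t$ is the lifetime of the system with active lifetimes $(X_i-t)_+$. Hence
\[
P(L_j(t)>s)=E\big(q_t(B(t))\bigm| |B(t)|<j\big).
\]
For $j=1$ this equals $q_t(0,\dots,0)$, and both assertions for that level follow.

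Let $j\ge2$. Efron's theorem \cite{Efron}, in the Bernoulli case, states that the conditional mean of an increasing function of independent indicators, given their sum, increases with the sum. Thus $\chi(v)=E(q_{t_2}(B(t_2))\mid |B(t_2)|=v)$ decreases in $v$. By \eqref{odds}, $P(B(t_1)=\beta)$ is proportional to $c^{|\beta|}P(B(t_2)=\beta)$, with $0^0=1$. Let $N$ be distributed as $|B(t_2)|$ given $|B(t_2)|<j$. Then
\[
P(L_j(t_1)>s)\ge\frac{E(c^N\chi(N))}{E\,c^N}\ge E\chi(N)=P(L_j(t_2)>s),
\]
because two decreasing functions of $N$ are non-negatively correlated.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thhr}]
Since $X\le_{st}Y$, the condition on the right of \eqref{hrc} also has positive probability. It suffices to treat $j\le r$. Indeed, $t=-1$ then gives $T^X\le_{hr}T^Y$. Conditioning both sides on survival beyond $t$ preserves \eqref{hr}, and this gives the level $r+1$.

\emph{Discrete time.} For $u\in\ZZ$ put $\eta_X(u)=\log\big(P(X>u-1)/P(X>u)\big)$, with $\eta_X(u)=\infty$ if $P(X>u)=0$. Define $\eta_Y$ in the same way. The assumptions say that $\eta_X$ is increasing and that $\eta_X\ge\eta_Y$. Replacing both sequences by their minima with a constant $K>0$ preserves these properties, and the resulting distributions converge in total variation to the original ones as $K\to\infty$. We may therefore assume that
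\[
R_X(u)=-\log P(X>u)=\sum_{v\le u}\eta_X(v)
\]
and the analogous $R_Y(u)$ are finite. The difference $R_X-R_Y$ is non-negative and increasing.

Realize the active lifetimes of the first system as $X_i=\min\{u\in\ZZ:R_X(u)\ge E_i\}$, with $E_1,\dots,E_n$ IID $\mathrm{Exp}(1)$. Then $X_{i:n}>u$ if and only if $E_{i:n}>R_X(u)$, and by \eqref{T1}
\[
\{T^X>s\}=\{E_{r:n}>R_X(s-Z),\ E_{r+1:n}>R_X(s)\}.
\]
Do the same for the second system. Fix integers $s>t$, and put $a'=R_X(t)$, $a=R_Y(t)\le a'$ and
\[
y_i=(R_X(s-i)-a')_+,\qquad x_i=(R_Y(s-i)-a)_+,\qquad i\ge0.
\]
Write $Q_X(u)=P(T^X>u\mid\tau_j^X>t)$, and define $Q_Y$ likewise. By Lemma \ref{os} and the positivity of $V_a$ and $V_{a'}$,
\begin{align*}
Q_X(s)&=A_1(V_{a'},y),&Q_X(s-1)&=A_0(V_{a'},y),\\
Q_Y(s)&=A_1(V_a,x),&Q_Y(s-1)&=A_0(V_a,x).
\end{align*}

For $i\le s-t$ we have $y_i-x_i=(R_X-R_Y)(s-i)-(R_X-R_Y)(t)$, while $x_i=y_i=0$ for $i\ge s-t$. This gives condition (i) of Lemma \ref{key}. Condition (ii) holds because
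\[
y_i-y_{i+1}\le\eta_X(s-i)\le\eta_X(s)=y_0-y_1.
\]
All the probabilities involved are positive, since $V_a$ and $V_{a'}$ are unbounded. Lemmas \ref{lr} and \ref{key} now give
\[
\frac{Q_X(s)}{Q_X(s-1)}=\frac{A_1(V_{a'},y)}{A_0(V_{a'},y)}\le\frac{A_1(V_a,y)}{A_0(V_a,y)}\le\frac{A_1(V_a,x)}{A_0(V_a,x)}=\frac{Q_Y(s)}{Q_Y(s-1)}.
\]
As $Q_X(u)=Q_Y(u)=1$ for $u\le t$, the ratio $Q_X/Q_Y$ decreases on $\ZZ$. This is \eqref{hrc}.

\emph{Continuous time.} Taking left limits shows that \eqref{hr} remains true with $\ge$ in place of $>$ inside the probabilities. Hence $\lfloor X/h\rfloor\le_{hr}\lfloor Y/h\rfloor$, and $\lfloor X/h\rfloor$ and $\lfloor Z/h\rfloor$ are IFR on $\ZZ$. Apply the discrete result to the rounded systems and let $h\to0$. By Lemma \ref{round}, for all $u\le v$,
\[
P(T^X>v,\tau^X_j>t)\,P(T^Y>u,\tau^Y_j>t)\le P(T^X>u,\tau^X_j>t)\,P(T^Y>v,\tau^Y_j>t).
\]
This is \eqref{hrc}.
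\end{proof}

\section{Computing the mean residual lifetimes}\label{appC}

After the $(r-1)$th failure exactly $k$ units operate until the system fails. We regard them as occupying $k$ \emph{positions}, with each standby unit taking the position of the unit it replaces.

\begin{proof}[Proof of Proposition \ref{exA}]
Write $j=r+i$, where $2\le i\le m$. Up to time $a$ the system evolves as if all units were $\mathrm{Exp}(1)$. In that exponential system, $S=\tau_{r-1}$ (with $S=0$ if $r=1$) is a sum of independent exponential variables with rates exceeding $k$. So $Ee^{kS}<\infty$ and $P(S>a)=o(e^{-ka})$. After $S$, failures occur as in a Poisson process of rate $k$, and each strikes an independently and uniformly chosen position.

For $0\le l\le i$, the probability that $S\le a$ and that exactly $l$ failures occur in $(S,a]$ is
\[
E\Big(e^{-k(a-S)}\frac{(k(a-S))^l}{l!};\,S\le a\Big)\sim E(e^{kS})\,e^{-ka}\frac{(ka)^l}{l!},\qquad a\to\infty,
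\]
by dominated convergence. The event $\{\tau_j>a\}$ is the union of these events and $\{S>a\}$. For fixed $K$,
\[
P(\tau_r\le K,\ \tau_j>a)=O(a^{i-1}e^{-ka}),
\]
since this event allows at most $i-1$ failures in $(K,a]$. Thus, given $\tau_j>a$, with probability tending to $1$ exactly $i$ standby units have been installed by time $a$, all of them after time $K$. In that case every standby unit has failure rate $1$ while it operates in $[a,a+K]$, whereas the surviving original components have rate $2$.

It follows that $[(\tau_j-a,T-a)\mid\tau_j>a]$ converges in distribution to the pair $(U,U')$ formed by the first failure time and the lifetime of the following $k$-out-of-$k$ system. It has $D$ components with distribution $\mathrm{Exp}(2)$, and its other $k-D$ components and $m-i$ standby units are $\mathrm{Exp}(1)$. Here $D$ is the number of positions missed by $i$ independent uniform choices among $k$. Since $i,k\ge2$, it takes both values $k-1$ and $k-2$ with positive probability.

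Given the history up to time $a$, the remaining lifetime of the system is stochastically bounded by a sum of $n+m$ independent $\mathrm{Exp}(1)$ variables. This gives uniform integrability. Put $\mu_d=E(U'\mid D=d)$. Since $P(U>s\mid D)=e^{-(k+D)s}$, the memoryless property yields, for $s\ge0$,
\[
\lim_{a\to\infty}EL_j(a+s)=E(U'-s\mid U>s)=\frac{E(\mu_De^{-sD})}{E(e^{-sD})}.
\]

The sequence $\mu_d$ decreases strictly. Indeed, halving the lifetime of one component cannot lengthen the life of the system, and it shortens it on the event, of positive probability, that all failures occur in that component's position. The derivative of the last ratio in $s$ is minus the covariance of $\mu_D$ and $D$ under the distribution tilted by $e^{-sD}$, and so it is strictly positive. Comparing $s=0$ with $s=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exB}]
First let $n=k$, so that $r=1$, and let $a=z$. Denote by $\bar F$ and $f$ the reliability function and the density of $H_{z,\rho}$. Let $\gamma(y)$ be the mean lifetime of a $k$-out-of-$k$ system with $k-1$ components distributed as $\mathrm{Exp}(\rho)$, one component of constant lifetime $y$, and $m-1$ standby units distributed as $\mathrm{Exp}(1)$. It is continuous in $(y,\rho)$, and it is at most $m/(k-1)$ for $\rho\ge1$.

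Let $t=z+s$ with $0\le s<z$. On $\{\tau_2>t\}$ there are two possibilities. Either no unit has failed, and the mean remaining life is $1/(k\rho)+\gamma(z)$. Or exactly one component has failed, at a time $s+y$ with $0<y\le z$, and the mean remaining life is $\gamma(y)$. Put $\mu=EL_2(z)$ and
\[
\Psi(s)=e^s\,\bar F(t)^{1-k}\,P(\tau_2>t)\,\big(EL_2(t)-\mu\big).
\]
Then $\Psi(0)=0$ and
\[
\Psi(s)=e^{-z-(\rho-1)s}\Big(\frac1{k\rho}+\gamma(z)-\mu\Big)+k\int_0^ze^sf(s+y)\,(\gamma(y)-\mu)\,dy.
\]
Here $e^sf(s+y)$ equals $e^{-y}$ for $y<z-s$, and $\rho e^{-y-(\rho-1)(s+y-z)}$ for $y>z-s$. Therefore
\begin{equation}\label{der}
\Psi'(0+)=(\rho-1)e^{-z}\Big[(k-1)(\gamma(z)-\mu)-\frac1{k\rho}\Big],
\end{equation}
where
\[
\mu=\frac{e^{-z}\big(1/(k\rho)+\gamma(z)\big)+k\int_0^ze^{-y}\gamma(y)\,dy}{e^{-z}+k(1-e^{-z})}.
\]

Take $\rho=1$ and let $z\to\infty$. Then $\gamma(z)\to m/(k-1)$, the mean time to $m$ failures at rate $k-1$. Also $\mu\to\int_0^\infty e^{-y}\gamma(y)\,dy=m/k$, because this integral is the mean lifetime when all units are $\mathrm{Exp}(1)$. The bracket in \eqref{der} thus tends to $(m-1)/k>0$. Fix $z$ for which it is positive at $\rho=1$. By continuity it remains positive for some $\rho>1$. Then $\Psi'(0+)>0$, so $EL_2(z+s)>EL_2(z)$ for some small $s>0$.

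Now let $n>k$, keep $z,\rho,s$, and let $a\to\infty$. Since $\tau_{r+1}\le\tau_r+z$, the event $\{\tau_{r+1}>a\}$ implies that at least $k$ active components work at time $a-z$. Given the latter event, the probability that exactly $k$ work tends to $1$. If exactly $k$ work, no standby unit has been used, and from time $a-z$ on the system evolves as the $k$-out-of-$k$ system just analyzed. If more than $k$ work, the mean remaining life is at most $n+m+z$, so this case contributes nothing in the limit. Hence $EL_{r+1}(a)$ and $EL_{r+1}(a+s)$ converge to the two means compared above, and the strict inequality holds for large $a$.
\end{proof}

\end{document}
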